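\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SK}{\mathsf{SK}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\gn}[1]{\|#1\|_{\nabla}}
\newcommand{\Breg}{\mathcal{B}}
\newcommand{\kl}{\mathrm{d}_{\mathsf{KL}}}
\newcommand{\one}{\mathbf{1}}

\title{Learning the Sherrington--Kirkpatrick Model\\ Before It Reaches Equilibrium}
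\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sherrington--Kirkpatrick (SK) model on $n$ spins can be learned from Gibbs samples at any
constant inverse temperature $\beta$. However, the known bounds grow exponentially with $\beta$,
and for $\beta>1$ no efficient process is known to produce the samples.

We give the learner only the final states of independent runs of Glauber dynamics, started at
random and stopped after $\poly(\beta/\delta)$ updates per spin. We prove that
$n\cdot\poly(\beta/\delta)$ such snapshots suffice to recover the interaction matrix to relative
error $\delta$ in polynomial time. We also prove that every estimator needs
$n\cdot e^{\Omega(\beta)}$ Gibbs samples to achieve any appreciable accuracy. Samples taken before
equilibrium are therefore exponentially more informative than samples taken at equilibrium.

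The reason is that the dynamics fails to find states in which the spins are firmly held by their
local fields. We prove this form of marginal stability for Glauber dynamics and show that it gives
the pseudo-likelihood its curvature.
\end{abstract}

\section{Introduction}

This paper is about recovering the parameters of a spin glass from data that can actually be
produced. A symmetric matrix $A\in\R^{n\times n}$ with zero diagonal defines the Ising model
\[
D_A(x)\propto\exp\Bigl(\sum_{i<j}A_{ij}x_ix_j\Bigr),\qquad x\in\cube .
\]
We write $A\sim\SK(\beta)$ when the entries above the diagonal are independent
$\mathcal N(0,\beta^2/n)$ variables. This is the Sherrington--Kirkpatrick model at inverse
temperature $\beta$, with no external field. The range $\beta>1$ is its low-temperature phase.

General algorithms for learning Ising models \cite{Bre15,VMLC16,KM17} pay at least exponentially in
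the largest $\ell_1$ norm of a row of $A$, which here has order $\beta\sqrt n$. Gaitonde and Mossel
\cite{GM24} avoided this cost for $\beta<1$. Chandrasekaran and Klivans \cite{CK24} then crossed the
phase transition. They recover every entry of $A$ to accuracy $\epsilon$ from
$\exp(O(\beta^2+\beta\sqrt{\log n}))\cdot\poly(n,1/\epsilon)$ independent samples of $D_A$.

\subsection{Beyond Gibbs Samples}

The result of \cite{CK24} raises two questions. The first is where the samples come from. Efficient
samplers for $D_A$ are now known for all $\beta<1$ \cite{LSS26,DHMR26}. For $\beta>1$, sampling is
believed to be intractable, and it is impossible for stable algorithms \cite{AMS22}. An experiment
or a simulation at low temperature returns configurations that have not equilibrated. The proof in
\cite{CK24} compares partition functions, so it says nothing about such configurations.

The second question is whether the exponential dependence on $\beta$ can be removed. It arises
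because a spin with local field $h$ disobeys that field with probability about $e^{-2|h|}$, and a
typical field has order $\beta$.

We show that the two questions have a common answer. We use the following model of the data.

\begin{definition}[Snapshots]
In Glauber dynamics, each spin is resampled from its conditional law under $D_A$ at the rings of its
own rate-one Poisson clock. Start the dynamics from a uniformly random point of $\cube$, and let
$\nu_T$ be its law at time $T$. A \emph{snapshot of age $T$} is a sample from $\nu_T$.
\end{definition}

Different snapshots come from independent runs with the same matrix $A$. The learner knows $\beta$
and sees one configuration per run. It sees no starting points and no transitions. Unless we say
otherwise, it does not see the ages either.

\subsection{Our Results}

Since $\norm A_F^2=(1+o(1))\beta^2n$ with high probability, we say that an estimate $\widehat A$ has
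\emph{relative error $\delta$} if $\E\norm{\widehat A-A}_F^2\le\delta^2\beta^2n$. The expectation is
over the samples. Our main result is that learning from snapshots costs only a polynomial in $\beta$.

\begin{theorem}[Theorem~\ref{thm:main}, Informal]\label{thm:intro-main}
Let $\poly(\beta/\delta)\le T\le c\log n/\beta^2$. For a $1-o(1)$ fraction of $A\sim\SK(\beta)$, a
polynomial-time algorithm recovers $A$ to relative error $\delta$ from $n\cdot\poly(\beta/\delta)$
snapshots whose ages are uniform in $[T,2T]$.
\end{theorem}

The same holds when all snapshots have one common age, for all ages in this range outside a set of
total length $\poly(\beta/\delta)$. For constant $\beta$ and $\delta$, the whole data set is produced
by $O(n^2)$ spin updates. The linear dependence on $n$ is optimal, because a snapshot has $n$ bits
and describing $A$ to relative error $1/2$ takes $\Omega(n^2)$ bits. The algorithm is stochastic
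gradient descent on Besag's pseudo-likelihood \cite{Bes75}.

One might regard snapshots as a poor substitute for Gibbs samples. Our second result shows that
they are exponentially better.

\begin{theorem}[Theorem~\ref{thm:lower}, Informal]\label{thm:intro-lower}
Let $\beta$ exceed an absolute constant. Given $n\cdot e^{c\beta}$ independent samples from $D_A$,
no estimator, efficient or not, improves on the mean squared error of $\widehat A=0$ by more than one
percent.
\end{theorem}

So running the dynamics until it mixes raises the sample complexity from $n\cdot\poly(\beta)$ to
$n\cdot e^{\Omega(\beta)}$. For constant $\delta$ this is the worst that can happen, however long the
dynamics runs and wherever it starts.

\begin{theorem}[Theorem~\ref{thm:anyage}, Informal]\label{thm:intro-any}
Start the dynamics from any distribution, which may depend on $A$, and let the ages be uniform in
$[T,2T]$ for any $T\ge e^{O(\beta/\delta^2)}$. Then $n\cdot e^{O(\beta/\delta^2)}$ samples suffice to
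recover $A$ to relative error $\delta$.
\end{theorem}

Finally, if the ages are recorded, the bias caused by the lack of equilibrium can be cancelled
exactly. This gives the inverse polynomial accuracy of \cite{CK24}, for $\beta$ up to a constant
multiple of $\sqrt{\log n}$, without any Gibbs samples.

\begin{theorem}[Theorem~\ref{thm:stamped}, Informal]\label{thm:intro-stamped}
Let $T\ge0$ satisfy $T+1\le c\log n/\beta^2$. From $\poly(n,1/\epsilon)$ snapshots with recorded ages
uniform in $[T,T+1]$, one can efficiently recover $A$ to Frobenius error $\epsilon$ and $D_A$ to
total variation distance $\epsilon$.
\end{theorem}

These results have limits. The range of ages in Theorem~\ref{thm:intro-main} is nonempty only when
$\beta$ and $1/\delta$ are at most a small power of $\log n$. Thus the separation is exponential in
$\beta$, but it is not superpolynomial in $n$. We do not know whether the polynomial dependence on
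$\beta$ persists at ages polynomial in $n$. The degrees of our polynomials are large, and we have not
tried to reduce them.

\subsection{Our Results: Marginal Stability}

Informally, call a spin \emph{soft} if its local field is $O(1)$ instead of order $\beta$. Our
analysis shows that the data determine $A_{ij}$ as soon as spins $i$ and $j$ are soft together
reasonably often. In equilibrium, the products $x_ix_j$ are frozen for most pairs, and further
samples mostly repeat the same values.

A priori, snapshots could be just as bad. The SK model has \emph{gapped} states, in which every spin
agrees with a local field of order $\beta$ \cite{MSS24,DGZ23}. For large $\beta$, these states trap
Glauber dynamics for an exponentially long time \cite{Sel25}. Physicists predict that the dynamics
does not find them from a random start, and instead lingers in marginally stable states with many
soft spins \cite{MW15}. We prove a quantitative version of this prediction.

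\begin{theorem}[Theorem~\ref{thm:marginal} and Corollary~\ref{cor:soft}, Informal]
At every age $T\le c\log n/\beta^2$, a snapshot is far from being gapped with high probability. For
all such ages outside a set of total length $\poly(\beta)$, every pair $i\ne j$ satisfies
\[
\E_{X\sim\nu_T}\bigl[\sech^2(A_i\cdot X)\sech^2(A_j\cdot X)\bigr]\ge1/\poly(\beta).
\]
\end{theorem}

What matters is that this bound does not deteriorate with $T$. We can therefore wait until the bias
of the pseudo-likelihood is small without losing its curvature. The proof has three steps. First,
$\nu_T$ has concentration of measure. Second, nearly gapped states form well-separated clusters that
come in antipodal pairs, and a symmetric measure with concentration cannot give them much mass.
Third, averages under $\nu_T$ depend smoothly on $A$, so by symmetry all pairs of spins are soft
about equally often.

\subsection{Related Work}

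For Gibbs samples of the SK model, the bound of \cite{CK24} gives constant relative error from
$n^{3+o(1)}$ samples at constant $\beta$. Daskalakis, Kandiros and Yao \cite{DKY25} improved the
sample complexity of learning in total variation for $\beta$ below about $0.295$.

The closest earlier work is that of Jayakumar, Lokhov, Misra and Vuffray \cite{JLMV24}. They showed
that pseudo-likelihood learns from metastable distributions, and the idea that this estimator needs
only local equilibrium is theirs. Their guarantees depend exponentially on the $\ell_1$ norms of the
rows, so they are not polynomial for the SK model. Quantum analogues appear in \cite{Ber26,WYC26}.
Inference of spin glasses from metastable states was studied earlier by heuristic and numerical
methods \cite{KKC98,BRZZ11}.

Another line of work learns from observed transitions of Glauber dynamics \cite{BGS18,GM24,GMM25}.
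In that setting, Dutt, Lokhov, Vuffray and Misra \cite{DLVM21} found that data far from equilibrium
can reduce the sample complexity exponentially. An observed update is an exact sample from a
conditional law of $D_A$. A snapshot offers no such sample, and $\nu_T$ need not be an Ising model.

Several of our tools have earlier sources. Lemma~\ref{lem:stationary} is the entropy argument for
local stationarity used in \cite{LMRRW24}. Lemma~\ref{lem:poincare} follows the method of Bakry and
\'Emery \cite{BE85}. Huang and Sellke \cite{HS25} used the separation of gapped states to show that
low-degree algorithms cannot find them, and they proved a related result for spherical Langevin
dynamics. Playing a sign symmetry against concentration is an idea that appears in \cite{BKKT20} for
shallow quantum circuits. To our knowledge, marginal stability has not been used before to prove a
learning guarantee.

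\section{Preliminaries}

Throughout, $n$ exceeds an absolute constant, and $c,C$ are positive absolute constants that may
change from line to line. Except in Section~\ref{sec:lower}, we assume $1\le\beta\le\log n$. We set
$\kappa=3\beta$. For a matrix $V$, we write $V_i$ for its $i$th row, $\norm V$ for its operator norm,
and $V^\circ$ for $V$ with its diagonal set to zero.

Let $x^i$ be $x$ with coordinate $i$ flipped. For $f:\cube\to\R$, define
\[
\Delta_if(x)=f(x^i)-f(x),\qquad \Gamma f(x)=\sum_i(\Delta_if(x))^2,\qquad \gn f^2=\max_x\Gamma f(x).
\]
We use four functions of $x$, whose argument we usually omit:
\[
h_i=A_i\cdot x,\qquad w_i=\sech^2h_i,\qquad \xi_i=\tanh h_i-x_i,\qquad r_i=\tfrac12(1-x_i\tanh h_i).
\]
Here $h_i$ is the local field and $r_i$ is the rate at which spin $i$ flips. Note that
$-2r_ix_i=\xi_i$ and $r_i\ge r_i(1-r_i)=w_i/4$. Glauber dynamics has generator
$Lf=\sum_ir_i\Delta_if$ and semigroup $P_s=e^{sL}$. It is reversible with respect to $D_A$ and
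commutes with $x\mapsto-x$. In particular, $\nu_T$ is invariant under $x\mapsto-x$.

For a symmetric matrix $V$ with zero diagonal, let $f_V(x)=\frac12x^\top Vx$. Then
$\Delta_if_V=-2x_i(V_i\cdot x)$, so
\begin{equation}\label{eq:quadratic}
Lf_V=\xi^\top Vx,\qquad \gn{f_V}\le2\norm V\sqrt n .
\end{equation}
For a distribution $\nu$ on $\cube$, we measure how often two spins are soft together by
\[
Q_{ij}(\nu)=\E_\nu[w_iw_j].
\]

Call $A$ \emph{bounded} if it is symmetric with zero diagonal, $\norm A\le\kappa$, and
$\max_{ij}|A_{ij}|\le1$. Every row of a bounded matrix has Euclidean norm at most $\kappa$.

\begin{fact}[Typical matrices]\label{fact:typical}
Let $\rho=c_1\beta^{-3}$ for a small absolute constant $c_1$. With probability $1-o(1)$, the matrix
$A\sim\SK(\beta)$ has the following properties.
\begin{enumerate}
\item[(a)] $A$ is bounded.
\item[(b)] $\sum_{ij}A_{ij}^4\le4\beta^4$.
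\item[(c)] $z^\top Az\le\norm z_2^2/2$ for every $z\in\{0,\pm1\}^n$ with at most $\rho n$ nonzero
entries.
\end{enumerate}
Moreover, $\E\norm A\le3\beta$ for every $\beta>0$.
\end{fact}

\begin{proof}
Part (a) and the bound on $\E\norm A$ are standard estimates for Gaussian matrices \cite{Ver18}, and
(b) is the law of large numbers. For (c), the variable $z^\top Az$ is centered Gaussian with variance
at most $2\beta^2\norm z_2^4/n$. So a fixed $z$ fails with probability at most
$e^{-n/(16\beta^2)}$. There are at most $(2e/\rho)^{\rho n}\le e^{n/(32\beta^2)}$ choices of $z$.
\end{proof}

\begin{fact}[Gaussian concentration]\label{fact:gauss}
If $F$ is $b$-Lipschitz and $g$ is a standard Gaussian vector, then
$\Pr[|F(g)-\E F(g)|\ge u]\le2e^{-u^2/(2b^2)}$.
\end{fact}

\begin{fact}[Stochastic gradient descent, {\cite[Chapter 14]{SB14}}]\label{fact:sgd}
Let $\mathcal K$ be a closed convex subset of a Euclidean space with $0\in\mathcal K$. Let
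$\ell(\cdot\,;z)$ be convex with gradients of norm at most $b$, and put
$\mathcal R(B)=\E_z\ell(B;z)$. Run projected stochastic gradient descent from $0$ on $N$ independent
samples, with step size $R/(b\sqrt N)$. The average iterate $\bar B$ satisfies
$\E\mathcal R(\bar B)\le\mathcal R(B)+Rb/\sqrt N$ for every $B\in\mathcal K$ of norm at most $R$.
\end{fact}

\section{Learning from Approximately Stationary Distributions}\label{sec:reduction}

In this section we reduce parameter recovery to a lower bound on the numbers $Q_{ij}$. The reduction
holds for every bounded matrix. We then combine it with a crude bound on $Q_{ij}$ to prove
Theorem~\ref{thm:intro-any}.

\subsection{Approximate Stationarity}

\begin{definition}
A distribution $\nu$ is \emph{$\eta$-stationary} if $|\E_\nu Lf|\le\eta\sqrt n\,\gn f$ for every
$f:\cube\to\R$.
\end{definition}

This is far weaker than closeness to $D_A$. It is reached in a time that does not depend on $n$.

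\begin{lemma}\label{lem:stationary}
Let $A$ be bounded, and let $\mu_s$ be the law at time $s$ of Glauber dynamics started from any
distribution $\mu_0$.
\begin{enumerate}
\item[(a)] The set of $s\ge0$ for which $\mu_s$ is not $\eta$-stationary has measure at most
$2\kappa/\eta^2$.
\item[(b)] If $p$ is a probability density on $[0,\infty)$ with $p\le\eta^2/(2\kappa)$, then
$\int p(s)\mu_s\,ds$ is $\eta$-stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s>0$, so that $\mu_s$ has full support. For a pair $(x,i)$, write $J=\mu_s(x)r_i(x)$ and
$J'=\mu_s(x^i)r_i(x^i)$. Reversibility and the inequality $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ give
\[
I(s):=-\frac{d}{ds}\kl(\mu_s,D_A)=\frac12\sum_{x,i}(J-J')\log\frac J{J'}
\ge\sum_{x,i}\frac{(J-J')^2}{J+J'} .
\]
Since $\Delta_if(x^i)=-\Delta_if(x)$, Cauchy--Schwarz yields
\[
|\E_{\mu_s}Lf|=\frac12\Bigl|\sum_{x,i}(J-J')\Delta_if(x)\Bigr|
\le\frac12\sqrt{I(s)}\Bigl(2\sum_{x,i}J\,(\Delta_if(x))^2\Bigr)^{1/2}\le\sqrt{I(s)}\,\gn f .
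\]
Also $\int_0^\infty I(s)\,ds\le\kl(\mu_0,D_A)\le-\log\min_xD_A(x)\le n\log2+\kappa n\le2\kappa n$.
Part (a) follows from Markov's inequality. Part (b) follows from
$\int p\sqrt I\le(\int pI)^{1/2}\le\eta\sqrt n$.
\end{proof}

\subsection{The Analysis of Pseudo-Likelihood}

For a symmetric matrix $B$, the pseudo-likelihood loss is
\[
\ell(B;x)=\sum_i\bigl(\log\cosh(B^\circ_i\cdot x)-x_i\,B^\circ_i\cdot x\bigr).
\]
It is convex in $B$, and its gradient has Frobenius norm at most $2n$.

\paragraph{The algorithm.} Apply Fact~\ref{fact:sgd} to this loss, with
$\mathcal K=\{B\text{ symmetric}:\norm B\le\kappa\}$, $R=\kappa\sqrt n$ and $b=2n$. Output
$\widehat A=\bar B^\circ$. Projection onto $\mathcal K$ clips the eigenvalues, so each sample costs
one eigendecomposition. Note that $\norm{\widehat A}\le2\kappa$.

\medskip
For symmetric $W$ with zero diagonal, \eqref{eq:quadratic} shows that the derivative of
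$\ell(\cdot\,;x)$ at $A$ in direction $W$ is $Lf_W(x)$. We write
\begin{equation}\label{eq:bregman}
\ell(A+W;x)-\ell(A;x)=Lf_W(x)+\Breg(W;x).
\end{equation}
By convexity, $\Breg(\lambda W;x)$ is nonnegative and nondecreasing in $\lambda\ge0$.

The term $Lf_W$ is the bias, and approximate stationarity makes it small. The difficulty is to bound
$\Breg$ from below, because we have no formula for the conditional laws of the data. We use
stationarity a second time, with a test function $G$ that is dominated by $\Breg$. Flips of soft spins
push $G$ upward whenever it is small, so it cannot be small in a nearly stationary state.

\begin{lemma}\label{lem:curvature}
Let $A$ be bounded, and let $V$ be symmetric with zero diagonal and $\norm V\le1/2$. Define
$G(x)=\sum_iw_i\,(1-\cos(V_i\cdot x))$. Then for every $x$,
\begin{enumerate}
\item[(a)] $G(x)\le C\,\Breg(V;x)$;
\item[(b)] $\Gamma G(x)\le C\kappa^4n$;
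\item[(c)] $c\sum_{ij}w_iw_jV_{ij}^2\le LG(x)+C\kappa^2\sqrt{nG(x)}$.
\end{enumerate}
\end{lemma}

The proof is a Taylor expansion and is given in Appendix~\ref{app:curvature}.

\begin{theorem}\label{thm:reduction}
Let $A$ be bounded, let $0<\eta\le1$, and let $\nu$ be $\eta$-stationary. Given $N\ge n/\eta^2$
independent samples from $\nu$, the algorithm outputs $\widehat A$ with
\[
\E\sum_{i\ne j}Q_{ij}(\nu)\,(\widehat A_{ij}-A_{ij})^2\le C\kappa^5\sqrt\eta\;n .
\]
\end{theorem}

\begin{proof}
Let $W=\widehat A-A$, so that $\norm W\le3\kappa$. Let $V=W/(6\kappa)$, and let $G$ be as in
Lemma~\ref{lem:curvature}. Below, $\E$ averages over the training samples and $\E_\nu$ over a fresh
point.

By Fact~\ref{fact:sgd}, the left side of \eqref{eq:bregman} has $\E\E_\nu$-average at most
$2\kappa n^{3/2}/\sqrt N\le2\kappa\eta n$. By \eqref{eq:quadratic} and stationarity,
$|\E_\nu Lf_W|\le6\kappa\eta n$. Since $\Breg(V;x)\le\Breg(W;x)$, part (a) of the lemma gives
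$\E\E_\nu G\le C\kappa\eta n$.

Part (b) and stationarity give $\E_\nu LG\le C\kappa^2\eta n$. Averaging part (c) and using Jensen's
inequality, we obtain
\[
\E\sum_{i\ne j}Q_{ij}(\nu)V_{ij}^2\le C\kappa^2\eta n+C\kappa^2n\sqrt{\kappa\eta}
\le C\kappa^3\sqrt\eta\,n .
\]
Multiplying by $36\kappa^2$ finishes the proof.
\end{proof}

\subsection{Learning at Any Age and from Any Start}

\begin{theorem}\label{thm:anyage}
Let $0<\delta,\epsilon<1$. The following holds with probability $1-o(1)$ over $A\sim\SK(\beta)$. Start
Glauber dynamics from any distribution, and stop it at an independent random time whose density is at
most $1/\tau$. Suppose we are given $N$ independent final states.
\begin{enumerate}
\item[(a)] If $\tau,N/n\ge\exp(C\beta/\delta^2)$, then clipping the entries of $\widehat A$ at
$\pm\beta/(\delta\sqrt n)$ gives an estimate with relative error $\delta$.
\item[(b)] If $\tau,N\ge(n/\epsilon)^C$, then there is a set $U$ of all but $\kappa^2n/\log^2n$ spins
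such that $\E\sum_{i,j\in U}(\widehat A_{ij}-A_{ij})^2\le\epsilon^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume the conclusions of Fact~\ref{fact:typical}, and let $\nu$ be the law of a sample. For $M>0$,
let $U=\{i:\E_\n h_i^2\le M^2\}$. Since $\sum_ih_i^2\le\kappa^2n$ at every point, at most
$\kappa^2n/M^2$ spins lie outside $U$. For $i,j\in U$, we have $|h_i|,|h_j|\le2M$ with probability at
least $1/2$. As $\sech^2h\ge e^{-2|h|}$, this gives $Q_{ij}(\nu)\ge e^{-8M}/2$. By
Lemma~\ref{lem:stationary}(b) and Theorem~\ref{thm:reduction}, whenever $\tau\ge2\kappa/\eta^2$ and
$N\ge n/\eta^2$,
\begin{equation}\label{eq:onU}
\E\sum_{i,j\in U}(\widehat A_{ij}-A_{ij})^2\le Ce^{8M}\kappa^5\sqrt\eta\,n .
\end{equation}
Taking $M=\log n$ proves (b).

For (a), take $M=8\kappa/\delta^2$, and choose $\eta=\exp(-C\beta/\delta^2)$ so that \eqref{eq:onU} is
at most $\delta^2\beta^2n/8$. Clipping is a contraction. At most $\delta^4n^2/32$ entries lie outside
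$U\times U$, and each contributes at most $4\beta^2/(\delta^2n)$ after clipping. Hence
$\E\norm{\clip\widehat A-\clip A}_F^2\le\delta^2\beta^2n/4$. The inequality $(|a|-t)_+\le a^2/(4t)$
and Fact~\ref{fact:typical}(b) give $\norm{A-\clip A}_F^2\le\delta^2\beta^2n/4$. The triangle
inequality completes the proof.
\end{proof}

Starting from $D_A$ shows that $n\cdot e^{O(\beta)}$ Gibbs samples suffice for constant relative
error. This matches the lower bound of Section~\ref{sec:lower}.

\section{Learning with Polynomial Dependence on the Inverse Temperature}

We now return to the uniform start and replace the exponentially small bound on $Q_{ij}$ by a
polynomial one. Set
\[
T_*=\frac{c_0\log n}{\beta^2},\qquad K=n^{1/10},
\]
where $c_0$ is a small absolute constant fixed in the next proof.

\subsection{Concentration of Measure for Snapshots}

\begin{lemma}\label{lem:poincare}
Let $A$ be bounded and $T\le T_*$. For every $f$,
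\[
\gn{P_Tf}^2\le K\gn f^2\qquad\text{and}\qquad\Var_{\nu_T}(f)\le K\gn f^2 .
\]
\end{lemma}

\begin{proof}
We first show that, for some $\Lambda=C\kappa^2\ge2$, every function $g$ satisfies
\begin{equation}\label{eq:bochner}
2\sum_j\Delta_jg\,\Delta_jLg-L\Gamma g\le\Lambda\,\Gamma g .
\end{equation}
Write $d_j=\Delta_jg$. For $j\ne k$, let $H_{jk}=\Delta_j\Delta_kg$ and $S_{jk}=\Delta_jr_k$, and set
$S_{jj}=0$. For $k\ne j$ we have
\[
\Delta_j(r_kd_k)=r_kH_{jk}+S_{jk}(d_k+H_{jk}).
\]
Since $r_j(x)+r_j(x^j)=1$, we also have $\Delta_j(r_jd_j)=-d_j$, while $\Delta_jd_j=-2d_j$. Therefore
\[
\Delta_jLg-Ld_j=(2r_j-1)d_j+\sum_{k\ne j}S_{jk}(d_k+H_{jk}).
\]
Moreover, $L(d_j^2)\ge2d_jLd_j+\sum_{k\ne j}r_kH_{jk}^2$. So the left side of \eqref{eq:bochner} is at
most
\begin{equation}\label{eq:bochner2}
2\Gamma g+2\sum_{j,k}d_jS_{jk}d_k+\sum_{j\ne k}\bigl(2d_jS_{jk}H_{jk}-r_kH_{jk}^2\bigr)
\le(2+2\norm S)\,\Gamma g+\sum_jd_j^2\sum_k\frac{S_{jk}^2}{r_k}.
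\end{equation}

Flipping spin $j$ changes $h_k$ by $-2A_{jk}x_j$. By Taylor's theorem,
$S_{jk}=x_jA_{jk}x_kw_k+O(A_{jk}^2)$. The main term is $A$ multiplied on both sides by diagonal
contractions, so it has norm at most $\kappa$. The error term has absolute row and column sums
$O(\kappa^2)$. Thus $\norm S\le C\kappa^2$. Next, $\log r_k$ is $2$-Lipschitz in $h_k$ and
$|A_{jk}|\le1$, so $|S_{jk}|\le C|A_{jk}|r_k$. Thus $\sum_kS_{jk}^2/r_k\le C\kappa^2$. Inserting both
bounds in \eqref{eq:bochner2} proves \eqref{eq:bochner}.

Let $\psi(s)=P_s\Gamma(P_{T-s}f)$. By \eqref{eq:bochner}, $\psi'\ge-\Lambda\psi$ pointwise. Hence
$\Gamma(P_Tf)\le e^{\Lambda T}P_T\Gamma f$, and $\gn{P_Tf}^2\le e^{\Lambda T}\gn f^2$.
Differentiating $\E_{\nu_s}(P_{T-s}f)^2$ in $s$ gives
\[
\Var_{\nu_T}(f)=\Var_{\nu_0}(P_Tf)+\int_0^T\E_{\nu_s}\sum_ir_i(\Delta_iP_{T-s}f)^2\,ds
\le\Bigl(\frac14+\frac1\Lambda\Bigr)e^{\Lambda T}\gn f^2 .
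\]
Here we used the Poincar\'e inequality $\Var_{\nu_0}(g)\le\frac14\E_{\nu_0}\Gamma g$ for the uniform
distribution. Finally, choose $c_0$ so that $e^{\Lambda T_*}\le K$.
\end{proof}

\subsection{Snapshots Are Marginally Stable}

We measure how far a configuration is from being gapped by its \emph{deficit}
\[
\dfc(x)=\sum_i(1-x_ih_i)_+ .
\]
The deficit vanishes exactly when every spin agrees with a local field of size at least $1$. This is
a much smaller gap than the order $\beta$ gap of the trapping states mentioned in the introduction.

\begin{theorem}\label{thm:marginal}
Let $A$ satisfy the conclusions of Fact~\ref{fact:typical}. For every $T\le T_*$,
\[
\Pr_{X\sim\nu_T}\bigl[\dfc(X)\le\rho n/10\bigr]\le n^{-1/3}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal G=\{x:\dfc(x)\le\rho n/10\}$. Suppose $x,y\in\mathcal G$ differ on a set $D$ of size
$k\le\rho n$, and put $z=(x-y)/2$. Then
\[
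2k-\dfc(x)-\dfc(y)\le\sum_{i\in D}\bigl(x_ih_i(x)+y_ih_i(y)\bigr)=2z^\top Az\le k,
\]
where the last step is Fact~\ref{fact:typical}(c). It follows that $k\le\rho n/5$. So the Hamming
distance between two points of $\mathcal G$ is either at most $\rho n/5$ or more than $\rho n$.
Being within distance $\rho n/5$ is therefore an equivalence relation on $\mathcal G$, and distinct
classes are more than $\rho n$ apart.

The map $x\mapsto-x$ preserves $\mathcal G$ and sends each class to a different class. Choose one
class from each antipodal pair, and let $\mathcal S$ be their union. Let $m=\nu_T(\mathcal G)$, which
we may assume is positive. By symmetry, $\mathcal S$ and $-\mathcal S$ each have mass $m/2$.

Let $f(x)$ be the Hamming distance from $x$ to $\mathcal S$. It vanishes on $\mathcal S$ and exceeds
$\rho n$ on $-\mathcal S$, so $\Var_{\nu_T}(f)\ge(m\rho n/2)^2$. On the other hand $\gn f^2\le n$, so
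Lemma~\ref{lem:poincare} gives $\Var_{\nu_T}(f)\le Kn$. Hence $m\le2\sqrt{K/n}/\rho\le n^{-1/3}$.
\end{proof}

A large deficit comes either from soft spins or from spins that disagree with a strong field. Spins of
the second kind change the energy quickly, so they are rare once the law is nearly stationary.

\begin{lemma}\label{lem:avgsoft}
Let $A$ satisfy the conclusions of Fact~\ref{fact:typical}, and let $T\le T_*$. If $\nu_T$ is
$\eta$-stationary with $\eta\le\rho/(80\kappa)$, then
$\E_{\nu_T}\bigl[(\frac1n\sum_iw_i)^2\bigr]\ge(\rho/80)^4$.
\end{lemma}

\begin{proof}
For $h\in\R$ we have $(1-|h|)_+\le e^{-|h|}\le\sech h$ and
$|h|(1-\tanh|h|)=|h|e^{-|h|}\sech h\le\sech h$. Treating the cases $\sigma h\ge0$ and $\sigma h<0$
separately, we get
\[
(1-\sigma h)_+\le(\tanh h-\sigma)h+2\sech h\qquad\text{for }\sigma=\pm1 .
\]
Summing over the spins and using \eqref{eq:quadratic} gives $\dfc(x)\le Lf_A(x)+2\sum_i\sech h_i$.

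Theorem~\ref{thm:marginal} implies $\E_{\nu_T}\dfc\ge\rho n/20$. Stationarity gives
$\E_{\nu_T}Lf_A\le2\kappa\eta n\le\rho n/40$. Hence $\E_{\nu_T}\frac1n\sum_i\sech h_i\ge\rho/80$. The
lemma follows from Jensen's inequality, applied first over $i$ and then over $x$.
\end{proof}

\subsection{All Pairs of Spins Are Equally Soft}

Having many soft spins is not enough, since the same spins could be soft in every sample. The next
lemma rules this out. It is the step that has no analogue for Gibbs samples.

\begin{lemma}\label{lem:homogeneous}
With probability $1-o(1)$ over $A\sim\SK(\beta)$, for all $T\le T_*$ and all $i\ne j$,
\[
Q_{ij}(\nu_T)\ge\E_{\nu_T}\Bigl[\Bigl(\frac1n\sum_kw_k\Bigr)^2\Bigr]-2n^{-1/5}.
\]
\end{lemma}

\begin{proof}
Fix $T\le T_*$ and $i\ne j$, and regard $F_{ij}(A)=Q_{ij}(\nu_T)$ as a function on the convex set
$\Omega$ of bounded matrices. Both the law $\nu_T$ and the observable $f=w_iw_j$ depend on $A$. Let a
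dot denote differentiation in a direction $V$ that is symmetric with zero diagonal. Duhamel's formula
gives
\[
\dot F_{ij}=\E_{\nu_T}\dot f+\int_0^T\E_{\nu_s}\sum_k\dot r_k\,\Delta_kP_{T-s}f\;ds .
\]
Since $\sech^2$ and $\tanh$ are $1$-Lipschitz, we have
\[
|\dot f|\le|V_i\cdot x|+|V_j\cdot x|,\qquad|\dot r_k|\le|V_k\cdot x|,\qquad\gn f\le4\kappa .
\]
Linear functions have mean zero under $\nu_s$, so Lemma~\ref{lem:poincare} gives
$\E_{\nu_s}\sum_k(V_k\cdot x)^2\le4K\norm V_F^2$. The same lemma gives
$\gn{P_{T-s}f}\le4\kappa\sqrt K$. By Cauchy--Schwarz,
\[
|\dot F_{ij}|\le C\kappa(1+T)K\norm V_F\le n^{1/5}\norm V_F .
\]

Extend $F_{ij}$ to all matrices by
$\widetilde F_{ij}(A)=\min_{A'\in\Omega}\bigl(F_{ij}(A')+n^{1/5}\norm{A-A'}_F\bigr)$. This function
agrees with $F_{ij}$ on $\Omega$. As a function of the standard Gaussians $\sqrt nA_{kl}/\beta$,
$k<l$, it has Lipschitz constant at most $n^{1/5}\beta\sqrt{2/n}\le n^{-1/4}$. The construction
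commutes with permutations of the spins, so $\E\widetilde F_{ij}$ does not depend on the pair $(i,j)$.
By Fact~\ref{fact:gauss}, $\widetilde F_{ij}$ is within $n^{-1/5}/3$ of this common mean except with
probability $2\exp(-n^{1/10}/18)$.

Take a union bound over all pairs and over a grid of ages with spacing $n^{-2}$. Between grid points,
use $|\frac d{dT}Q_{ij}(\nu_T)|=|\E_{\nu_T}Lf|\le n$. Since $A\in\Omega$ with probability $1-o(1)$, we
conclude that with probability $1-o(1)$, for every $T\le T_*$, the numbers $Q_{ij}(\nu_T)$ with
$i\ne j$ are within $n^{-1/5}$ of each other. Their average is at least
$\E_{\nu_T}[(\frac1n\sum_kw_k)^2]-1/n$, which proves the lemma.
\end{proof}

Lemmas~\ref{lem:avgsoft} and~\ref{lem:homogeneous} together give the bound we need.

\begin{corollary}\label{cor:soft}
Let $q=\frac12(\rho/80)^4=c\beta^{-12}$. With probability $1-o(1)$ over $A\sim\SK(\beta)$, the
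following holds for all $T\le T_*$. If $\nu_T$ is $\eta$-stationary with $\eta\le\rho/(80\kappa)$,
then $Q_{ij}(\nu_T)\ge q$ for all $i\ne j$.
\end{corollary}

\subsection{Results on Parameter Recovery}

\begin{theorem}\label{thm:main}
Let $0<\delta<1$, $\tau=C\beta^{61}/\delta^8$ and $N\ge Cn\beta^{60}/\delta^8$. With probability
$1-o(1)$ over $A\sim\SK(\beta)$, the algorithm of Section~\ref{sec:reduction}, run on $N$ snapshots,
satisfies $\E\norm{\widehat A-A}_F^2\le\delta^2\beta^2n$ in each of the following cases.
\begin{enumerate}
\item[(a)] The ages are drawn independently from a density on $[0,T_*]$ that is at most $1/\tau$.
\item[(b)] All ages equal $T$, where $T\in[0,T_*]$ lies outside a set of measure at most $\tau$ that
depends only on $A$, $\beta$ and $\delta$.
\end{enumerate}
The running time is $N\cdot\poly(n)$.
\end{theorem}

\begin{proof}
Assume the conclusions of Fact~\ref{fact:typical} and Corollary~\ref{cor:soft}. Let
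$\eta=c\delta^4\beta^{-30}$ with $c$ small, so that in particular $\eta\le\rho/(80\kappa)$. Choose $C$
so that $\tau\ge4\kappa/\eta^2$ and $N\ge n/\eta^2$. Call an age $T$ \emph{good} if $\nu_T$ is
$\eta$-stationary. By Lemma~\ref{lem:stationary}(a), the other ages have total measure at most
$\tau/2$. They form the exceptional set in (b).

Let $\nu$ be the law of one sample. In case (b), $\nu$ is $\eta$-stationary and $Q_{ij}(\nu)\ge q$ for
all $i\ne j$. In case (a), $\nu$ is $\eta$-stationary by Lemma~\ref{lem:stationary}(b). The age is
then good with probability at least $1/2$, so $Q_{ij}(\nu)\ge q/2$. In both cases
Theorem~\ref{thm:reduction} gives
\[
\E\norm{\widehat A-A}_F^2\le\frac{C\kappa^5\sqrt\eta\,n}{q}\le C\beta^{17}\sqrt\eta\,n
\le\delta^2\beta^2n .\qedhere
\]
\end{proof}

When the ages are recorded, integration by parts in time can replace approximate stationarity.

\begin{theorem}\label{thm:stamped}
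Let $T\ge0$ satisfy $T+1\le T_*$, and let $0<\epsilon<1$. Suppose we are given $N\ge n^6/\epsilon^8$
independent pairs $(s,X)$, where $s$ is uniform in $[T,T+1]$ and $X\sim\nu_s$. With probability
$1-o(1)$ over $A\sim\SK(\beta)$, an algorithm running in time $N\cdot\poly(n)$ outputs $\widehat A$
with $\E\norm{\widehat A-A}_F^2\le\epsilon^2$.
\end{theorem}

\begin{proof}
Assume the conclusions of Fact~\ref{fact:typical} and Lemma~\ref{lem:homogeneous}. Since $T_*\ge1$, we
have $\beta\le\sqrt{c_0\log n}$ and $e^{4\kappa}=n^{o(1)}$. At every point,
$\frac1n\sum_i|h_i|\le\kappa$, so $\frac1n\sum_iw_i\ge e^{-2\kappa}$ by Jensen's inequality.
Lemma~\ref{lem:homogeneous} now gives $Q_{ij}(\nu_s)\ge e^{-4\kappa}/2$ for all $i\ne j$ and
$s\le T_*$.

Let $\omega(s)=(s-T)(T+1-s)$. Run the algorithm of Section~\ref{sec:reduction} with the convex loss
\[
\widetilde\ell(B;s,x)=\omega(s)\,\ell(B;x)+\omega'(s)\,f_{B^\circ}(x),
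\]
whose gradient also has norm at most $2n$. All integrals below are over $[T,T+1]$. We have
$\E_{\nu_s}Lf=\frac d{ds}\E_{\nu_s}f$ for every $f$, and $\omega$ vanishes at both endpoints. So
$\int(\omega\E_{\nu_s}Lf_W+\omega'\E_{\nu_s}f_W)\,ds=0$. By \eqref{eq:bregman}, the risk of $A+W$
exceeds that of $A$ by exactly $\int\omega\,\E_{\nu_s}\Breg(W;\cdot)\,ds$.

Take $W=\widehat A-A$ and $V=W/(6\kappa)$. Let $G$ be as in Lemma~\ref{lem:curvature}, and put
$\gamma=\int\omega\,\E_{\nu_s}G\,ds$, which is at most $n$. Fact~\ref{fact:sgd} and
Lemma~\ref{lem:curvature}(a) give $\E\gamma\le C\kappa n^{3/2}/\sqrt N$. Integrating by parts again,
\[
\int\omega^2\,\E_{\nu_s}LG\,ds=-2\int\omega\omega'\,\E_{\nu_s}G\,ds\le2\gamma .
\]
Multiply Lemma~\ref{lem:curvature}(c) by $\omega^2$ and average over $s$ and $x$. This gives
$e^{-4\kappa}\norm V_F^2\le C\kappa^2\sqrt{n\gamma}$. Hence
$\E\norm W_F^2\le n^{5/4+o(1)}N^{-1/4}\le\epsilon^2$.
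\end{proof}

Since $|f_{\widehat A}-f_A|\le n\norm{\widehat A-A}_F/2$ everywhere, running this algorithm with
accuracy $\epsilon/n$ makes the expected total variation distance between $D_{\widehat A}$ and $D_A$
at most $O(\epsilon)$.

\section{A Lower Bound for Gibbs Samples}\label{sec:lower}

In this section $\beta$ may depend on $n$ arbitrarily. We show that, for most pairs, the product
$x_ix_j$ takes its less likely value with probability $e^{-\Omega(\beta)}$ under $D_A$. A Gibbs sample
then carries almost no information about $A_{ij}$.

By symmetry it is enough to consider the pair $(1,2)$. Write $a=A_{12}$ and $x=(x_1,x_2,y)$. Let
$b_1,b_2\in\R^{n-2}$ be the couplings of spins $1$ and $2$ to $y$, and let $\mu$ be the Ising model on
$y$ defined by the remaining couplings. Put
\[
b_\pm=b_1\pm b_2,\qquad\Phi(b)=\log\E_{y\sim\mu}e^{b\cdot y},\qquad
M=\tfrac12\bigl(\Phi(b_+)-\Phi(b_-)\bigr).
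\]
The objects $a,b_+,b_-,\mu$ are independent, and $b_\pm$ have independent
$\mathcal N(0,2\beta^2/n)$ entries. The function $\Phi$ is convex and even. Summing over $y$ gives
\begin{equation}\label{eq:pair}
\E_{D_A}[x_1x_2]=\tanh(a+M).
\end{equation}

\begin{lemma}\label{lem:anticonc}
For every $u>0$, we have $\Pr[|M|<u]\le96(2u+1)/\beta$.
\end{lemma}

\begin{proof}
Let $Y_\pm=b_\pm\cdot\nabla\Phi(b_\pm)$. These are nonnegative because $\Phi$ is convex and even.
Condition on $\mu$ and $b_-$. Let $\varphi$ equal $0$ below $-1$, equal $1$ above $2u$, and be linear
in between. Since the coordinates of $y$ are signs,
$\operatorname{tr}\nabla^2\Phi=n-2-\norm{\nabla\Phi}_2^2\ge0$. Gaussian integration by parts in $b_+$
gives
\[
\E[\varphi(2M)Y_+]=\frac{2\beta^2}n\,\E\Bigl[\varphi'(2M)\norm{\nabla\Phi(b_+)}_2^2
+\varphi(2M)\bigl(n-2-\norm{\nabla\Phi(b_+)}_2^2\bigr)\Bigr].
\]
On $[0,2u)$, both $\varphi$ and $\varphi'$ are at least $1/(2u+1)$. Removing the conditioning, we get
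\begin{equation}\label{eq:ibp}
\frac{\beta^2}{2u+1}\Pr[0\le M<u]\le\E\bigl[\one\{2M\ge-1\}\,Y_+\bigr].
\end{equation}

Let $p=\Pr_{D_A}[x_1x_2=1]$. Conditioning on $(x_1,x_2)$ shows that
\[
\E_{D_A}[(x_1b_1+x_2b_2)\cdot y]=pY_++(1-p)Y_-\ge pY_+ .
\]
The left side is a sum of $2(n-2)$ of the $n(n-1)$ exchangeable terms of $\E_{D_A}[x^\top Ax]$. Its
expectation over $A$ is therefore at most $2\E\norm A\le6\beta$. By \eqref{eq:pair}, $p\ge1/4$ when
$2M\ge-1$ and $a\ge0$. The event $a\ge0$ has probability $1/2$ and is independent of $(M,Y_+)$. So the
right side of \eqref{eq:ibp} is at most $8\E[pY_+]\le48\beta$. The lemma follows because the law of
$M$ is symmetric.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\beta_0>0$ with the following property. Let $\beta\ge\beta_0$ and
$A\sim\SK(\beta)$. Let $\widehat A$ be any estimator computed from $N\le ne^{c\beta}$ independent
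samples of $D_A$. Then
\[
\E\norm{\widehat A-A}_F^2\ge0.99\,\E\norm A_F^2,
\]
where the expectations are over $A$ and the samples.
\end{theorem}

\begin{proof}
It suffices to show that $\E(\widehat a-a)^2\ge0.99\beta^2/n$ for every estimator $\widehat a$ of
$a=A_{12}$, even one that is given all the other couplings. By Lemma~\ref{lem:anticonc}, there is an
absolute constant $\theta>0$ such that $\Pr[|M|\ge\theta\beta]\ge0.999$ once $\beta_0$ is large. Take
$c=\theta/2$.

Condition on the other couplings and on $t=|a|$. Suppose that $|M|\ge\theta\beta$ and
$t\le10\beta/\sqrt n$. For large $n$, the latter implies $t\le\theta\beta/2$. Let $D^\pm$ be the Ising
models with $a=\pm t$. By \eqref{eq:pair},
\[
\kl(D^+,D^-)+\kl(D^-,D^+)=2t\bigl(\tanh(M+t)-\tanh(M-t)\bigr)\le16t^2e^{-2(|M|-t)}
\le16t^2e^{-\theta\beta}.
\]
By Pinsker's inequality, the two laws of the $N$ samples have total variation distance at most
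$C\beta e^{-\theta\beta/4}$. This is at most $0.001$ once $\beta_0$ is large.

The two signs of $a$ are equally likely, and $(\widehat a-t)^2+(\widehat a+t)^2\ge2t^2$ always.
Integrating this inequality against the minimum of the two laws shows that the conditional risk is at
least $0.999t^2$. Finally, $M$ is independent of $a$, and
$\E[a^2\one\{|a|\le10\beta/\sqrt n\}]\ge0.999\beta^2/n$. So the risk is at least $0.999^3\beta^2/n$.
\end{proof}

\appendix
\section{The Curvature Lemma}\label{app:curvature}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
Write $v_i=V_i\cdot x$ and $u_i=1-\cos v_i$, so that $G=\sum_iw_iu_i$. We repeatedly use that
$\log\sech^2$ is $2$-Lipschitz, and that $u_i$ and $|\sin v_i|$ are both at most $\sqrt{2u_i}$.

\medskip\noindent
(a) The $i$th term of $\Breg(V;x)$ is
\[
\log\cosh(h_i+v_i)-\log\cosh h_i-v_i\tanh h_i=v_i^2\int_0^1(1-s)\sech^2(h_i+sv_i)\,ds .
\]
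For $|v_i|\le1$ this is at least $e^{-2}w_iv_i^2/2$. By convexity, it only increases as $v_i$ moves
further from zero. So it is always at least $e^{-2}w_i\min(v_i^2,1)/2$. Since
$u_i\le2\min(v_i^2,1)$, part (a) follows.

\medskip\noindent
(b) The function $(h,v)\mapsto\sech^2(h)(1-\cos v)$ has bounded first and second derivatives. Let
$\alpha,\alpha'\in\R^n$ list its two partial derivatives at the points $(h_i,v_i)$. Taylor's theorem
gives
\[
\Delta_jG=-2x_j\bigl((A\alpha)_j+(V\alpha')_j\bigr)+O\bigl(\norm{A_j}_2^2+\norm{V_j}_2^2\bigr).
\]
The vectors $A\alpha$ and $V\alpha'$ have norm $O(\kappa\sqrt n)$, and each error term is
$O(\kappa^2)$. Squaring and summing over $j$ proves (b).

\medskip\noindent
(c) Fix $i$ and $j$. Flipping spin $j$ changes $v_i$ by $t=-2V_{ij}x_j$, and $|t|\le1$. The addition
formula for the cosine gives
\[
u_i(x^j)=u_i+(1-\cos t)(1-u_i)+\sin t\,\sin v_i .
\]
Here $V_{ij}^2\le1-\cos t\le2V_{ij}^2$ and $\sin t=t+O(V_{ij}^2)$. Since $|A_{ij}|\le1$, we also have
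\[
w_i(x^j)=w_i\bigl(1+4A_{ij}x_j\tanh h_i+O(A_{ij}^2)\bigr)\qquad\text{and}\qquad
w_i(x^j)\ge e^{-4}w_i .
\]
Multiply the two expansions. For the term $w_i(x^j)(1-\cos t)$ use the two lower bounds. Every other
term carries a factor $u_i$ or $\sin v_i$. We obtain
\[
\Delta_j(w_iu_i)\ge e^{-4}w_iV_{ij}^2+w_ix_j\bigl(4A_{ij}u_i\tanh h_i-2V_{ij}\sin v_i\bigr)
-Cw_i\sqrt{u_i}\,(A_{ij}^2+V_{ij}^2).
\]
Now multiply by $r_j$ and sum over $i$ and $j$. Using $w_j/4\le r_j\le1$ and $r_jx_j=-\xi_j/2$, we get
\[
LG\ge\frac{e^{-4}}4\sum_{ij}w_iw_jV_{ij}^2
-C\sum_iw_i\sqrt{u_i}\,\bigl(|(A\xi)_i|+|(V\xi)_i|+\kappa^2\bigr).
\]
Finally, $\norm\xi_2\le2\sqrt n$ and $\sum_iw_i^2u_i\le G$. By Cauchy--Schwarz, the last sum is at most
$C\kappa^2\sqrt{nG}$.
\end{proof}

\end{document}
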